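# A Short Proof of the Phase Transition Condition for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

At which values of the trade-off parameter $\beta$ does an optimal encoder of the Information Bottleneck (IB) lose its stability? Wu and Fischer (2020) identified these phase transitions with the roots of $G[p^*_\beta(z|x)]=\beta$, for an explicit threshold function $G$. In this paper we give a short, self-contained proof of their theorem on arbitrary alphabets. An exact identity for the perturbed mutual information replaces their expansion to all orders. A single equivalence, that a direction of negative curvature exists exactly when the parameter exceeds $G$, replaces their continuity argument. It yields both directions of the theorem and closes a gap in the last step of the original proof. Finally, we interpret the curvature as the IB objective of one additional bit, and recover the link with maximum correlation.

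## 1 Introduction

The Information Bottleneck (Tishby et al., 2000) chooses a representation $Z$ of an input $X$ by minimizing

$$\mathrm{IB}_\beta[p(z|x)]:=I(X;Z)-\beta I(Y;Z)\tag{1}$$

over encoders $p(z|x)$, where $Y$ is the target. As $\beta$ grows, a minimizer can turn into a saddle point. Wu and Fischer (2020) call this an IB phase transition. Their main result, Theorem 1 of their paper, characterizes all such transitions by one equation.

**Motivation.** The published proof has three stages, in their Appendices A, B and D. It expands the perturbed objective in a power series and simplifies the coefficient of every order. It then extracts the threshold $G$ from the quadratic term. Lastly, it argues by continuity that the least curvature vanishes at a transition. How much of this does the theorem need? We find that a change of measure and a comparison of signs are enough.

**Contributions.**

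- We obtain the second variation from an exact three-term identity, with no infinite series and no cross terms (Lemma 1).
- We derive both directions of the theorem from one equivalence, and explain why vanishing of the least curvature is not sufficient (Theorem 1).
- We give two interpretations of $G$, through an auxiliary bit and through maximum correlation (Section 4).

The whole proof of the main theorem is in Appendices A and B. It does not depend on Section 4 or on any lemma from the papers we cite.

## 2 Related Work

Chechik et al. (2005) computed the critical values of $\beta$ for Gaussian data, and Gedeon et al. (2012) studied IB bifurcations on finite alphabets through the Hessian. Wu et al. (2019) derived the threshold at the trivial encoder. Wu and Fischer (2020) extended it to all encoders, and the definitions and both theorem statements below are theirs. Their work also appears in Wu (2020). We know of no other proof of their main theorem.

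The theorem concerns curvature under bounded relative perturbations, and an optimal encoder can also change in other ways. Ngampruetikorn and Schwab (2021) show that learning can begin earlier through an enlargement of the support of $Z$. Agmon (2023) discusses bifurcations that the Hessian does not detect. We keep Wu and Fischer's notion throughout.

The closest precedent for our method comes from the study of broadcast channels. Gohari and Anantharam (2009, Lemma 2) give an exact formula for the entropy of a finite random variable under a multiplicative perturbation, and use it to differentiate mutual information twice. On finite alphabets, our Lemma 1 is in substance theirs. We apply their idea to the information density, which covers continuous variables at no extra cost. The auxiliary bit in Section 4.1 comes from the classical proof that mutual information is convex in the channel (Gallager, 1968). Section 4.2 uses the standard arguments for maximum correlation (Rényi, 1959; Witsenhausen, 1975), as Wu and Fischer also do.

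## 3 Threshold formula for IB phase transitions

### 3.1 Definitions

The variables $X,Y,Z$ take values in arbitrary measurable spaces and have joint law $p(x,y)p(z|x)$. We assume $I(X;Z)<\infty$, so that both terms of Eq. (1) are finite by data processing. Functions are measurable, logarithms are natural, and $\mathbb E$ refers to the unperturbed law.

**Definition 1 (Relative perturbation).** Let $\mathcal Q$ be the linear space of bounded functions $r(z|x)$ with $\mathbb E_{z\sim p(z|x)}[r(z|x)]=0$ for every $x$, and let $\|r\|:=\sup|r|$. For $\|\epsilon r\|\le\frac12$, the perturbed encoder is

$$p_\epsilon(z|x):=p(z|x)\big(1+\epsilon\, r(z|x)\big).$$

**Definition 2 (Second variation).** Suppose that

$$\mathrm{IB}_\beta[p_\epsilon]=\mathrm{IB}_\beta[p]+\epsilon L_\beta(r)+\tfrac{\epsilon^2}{2}K_\beta(r)+o(\epsilon^2),$$

with $L_\beta$ linear and $K_\beta$ quadratic in $r$. The second variation is then $\delta^2\mathrm{IB}_\beta=\frac{\epsilon^2}{2}K_\beta(r)$. We drop the positive factor $\epsilon^2/2$ and call $K_\beta(r)$ the *curvature* along $r$.

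**Definition 3 (IB phase transition).** Let $p^*_\beta(z|x)$ minimize $\mathrm{IB}_\beta$, and evaluate $K_{\beta'}$ at this same encoder for every $\beta'$. Fix any $M>0$ and put

$$T(\beta'):=\inf\{K_{\beta'}(r):r\in\mathcal Q,\ \|r\|\le M\}.$$

We call $\beta$ a phase transition if

- **(a)** $K_\beta(r)\ge0$ for all $r\in\mathcal Q$, and
- **(b)** $\lim_{\beta'\to\beta^+}T(\beta')=0^-$, that is, $T(\beta')$ tends to zero through negative values.

Wu and Fischer do not display $M$ in their infimum, but their proof uses one bound $M$ for all $r$. Some normalization is necessary: the infimum of a quadratic form over a linear space is $0$ or $-\infty$, so (b) could otherwise never hold. If there are several minimizers, the definition and the theorem below refer to the same arbitrary choice.

To state the threshold, view the perturbation as a random variable $R:=r(Z|X)$, and write $R_U:=\mathbb E[R\,|\,U]$. For $W\in\{X,Y\}$, set

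$$V_W(r):=\mathbb E[R_{WZ}^2]-\mathbb E[R_Z^2].$$

Here $R_{XZ}=R$. Conditioning does not increase second moments, so

$$0\le V_Y(r)\le V_X(r)\le\mathbb E[R^2]\le\|r\|^2.\tag{2}$$

**Definition 4 (Threshold function).** With $\inf\emptyset=+\infty$,

$$G[p(z|x)]:=\inf_{r\in\mathcal Q:\ V_Y(r)>0}\frac{V_X(r)}{V_Y(r)}.\tag{3}$$

This is the quotient in Eq. (2) of Wu and Fischer. Directions with zero denominator are discarded, as in their Appendix B.

### 3.2 Condition for a phase transition

We first compute the curvature.

**Lemma 1.** *At every encoder and for every $\beta$, the second variation exists, and*

$$K_\beta(r)=V_X(r)-\beta\,V_Y(r).$$

The proof is in Appendix A. Along each direction $r$, the curvature is thus a non-increasing affine function of the parameter. When $V_Y(r)>0$ it crosses zero at $V_X(r)/V_Y(r)$, and $G$ is the infimum of these crossing points. This leads directly to the main theorem.

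**Theorem 1 (Wu and Fischer, 2020).** *A value $\beta$ is an IB phase transition if and only if*

$$G[p^*_\beta(z|x)]=\beta.$$

The proof is in Appendix B. Condition (a) says that $\beta\le G$, and the sign in condition (b) says that $G\le\beta$. The convergence required in (b) is then automatic.

**The role of the sign.** The original proof concludes that $T(\beta)=0$ and treats this as equivalent to $G=\beta$. However, $r=0$ is admissible, so $T(\beta)=0$ whenever $\beta\le G$. For example, Eq. (2) gives $G\ge1$, so every $\beta<1$ has $T(\beta)=0$ without being a root. The missing inequality comes from the strict negativity in (b), and using it also removes the need for the continuity argument.

## 4 Understanding the threshold formula

### 4.1 One additional bit

Let $S=\pm1$ be a fair sign independent of $(X,Y)$, and draw $Z$ from $p_{S\epsilon}(z|x)$. The joint law is

$$\tfrac12\big(1+s\epsilon\, r(z|x)\big)\,p(x,y)\,p(z|x).$$

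Hence $(X,Y,Z)$ keeps its unperturbed law, and $\mathbb E[S\,|\,X,Y,Z]=\epsilon R$. For $W\in\{X,Y\}$ we have $I(W;S)=0$, so the chain rule gives $I(W;Z|S)-I(W;Z)=I(W;S|Z)$. Therefore

$$\frac{\mathrm{IB}_\beta[p_\epsilon]+\mathrm{IB}_\beta[p_{-\epsilon}]}{2}-\mathrm{IB}_\beta[p]=I(X;S|Z)-\beta I(Y;S|Z).\tag{4}$$

The second difference on the left is thus itself an IB objective, for the bit $S$ given $Z$. A sign with mean $m$ has entropy $\log2-m^2/2+O(m^4)$, so

$$I(W;S|Z)=H(S|Z)-H(S|W,Z)=\tfrac{\epsilon^2}{2}V_W(r)+O(\epsilon^4).$$

Granted that the second variation exists, Eq. (4) gives a second derivation of its value, using only the chain rule and the entropy of a coin. It also shows that $G$ is the best rate at which a faint extra bit exchanges information about $X$ for information about $Y$. A transition occurs when $\beta$ equals that rate.

### 4.2 Maximum correlation

Let $\mathcal F$ be the space of bounded $f(X,Z)$ with $\mathbb E[f|Z]=0$. The *representational maximum correlation* $\rho_r$ of Wu and Fischer is the supremum of $\mathbb E[fg]$ over $f\in\mathcal F$ and bounded $g(Y,Z)$ with $\mathbb E[g|Z]=0$ and $\mathbb E[f^2]=\mathbb E[g^2]=1$. An empty supremum is read as $0$. The quantities $V_X$ and $V_Y$ quickly give the two parts of their second theorem on which their algorithm relies.

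**Theorem 2 (Wu and Fischer, 2020).**

*(i) If every bounded function of $(x,z)$ has the form $r(z|x)+s(z)$, with $r\in\mathcal Q$ and $s$ bounded, then $G[p(z|x)]=1/\rho_r^2$.*

*(ii) On finite alphabets, $\rho_r=\max_{z:\,p(z)>0}\sigma_2(B_z)$, where $\sigma_2$ is the second largest singular value and*

$$B_z:=\left(\frac{p(x,y|z)}{\sqrt{p(x|z)\,p(y|z)}}\right)_{x,y}.$$

Rows and columns of zero probability are omitted, and $\sigma_2=0$ if only one row or column remains. The proof is in Appendix C.

## 5 Conclusion

We have proved the Wu–Fischer condition for IB phase transitions in both directions and on arbitrary alphabets. A change of measure shows that the curvature is $V_X-\beta V_Y$. The two clauses in the definition of a transition then become the inequalities $\beta\le G$ and $G\le\beta$. This second step does not use optimality of the encoder. It applies to any trade-off objective whose two terms have bounded, non-negative second variations.

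# Appendix

## A Proof of Lemma 1

*Proof.* Fix $W\in\{X,Y\}$. Since $I(W;Z)<\infty$, the information density

$$\imath:=\log\frac{dP_{WZ}}{d(P_W\otimes P_Z)}(W,Z)$$

exists and is integrable, with mean $I(W;Z)$.

The perturbation multiplies the joint law by $1+\epsilon R$. By the definition of conditional expectation, it multiplies $P_{WZ}$ by $1+\epsilon R_{WZ}$ and $P_Z$ by $1+\epsilon R_Z$. These factors lie in $[\frac12,\frac32]$. The law $P_W$ does not depend on the encoder. The perturbed information density is therefore

$$\imath+\log(1+\epsilon R_{WZ})-\log(1+\epsilon R_Z).$$

Average each term under the perturbed law of the variables it depends on. With $\phi(t):=(1+t)\log(1+t)$, this gives the perturbed mutual information exactly:

$$I_\epsilon(W;Z)=\mathbb E[(1+\epsilon R)\,\imath]+\mathbb E[\phi(\epsilon R_{WZ})]-\mathbb E[\phi(\epsilon R_Z)].\tag{5}$$

On $[-\frac12,\frac12]$ the function $\phi$ is smooth, with $\phi(t)=t+t^2/2+O(|t|^3)$. Its linear terms cancel in Eq. (5), because $\mathbb E[R_{WZ}]=\mathbb E[R_Z]$. Hence

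$$I_\epsilon(W;Z)=I(W;Z)+\epsilon\,\mathbb E[R\,\imath]+\tfrac{\epsilon^2}{2}V_W(r)+O(\|\epsilon r\|^3).$$

Subtract $\beta$ times the case $W=Y$ from the case $W=X$. ∎

## B Proof of Theorem 1

*Proof.* Write $G:=G[p^*_\beta(z|x)]$. By Lemma 1 and Eq. (2), $K_{\beta'}(r)<0$ holds exactly when $V_Y(r)>0$ and $V_X(r)/V_Y(r)<\beta'$. Rescaling $r$ preserves the sign of the curvature. Thus, for every $\beta'$,

$$T(\beta')<0\iff K_{\beta'}(r)<0\ \text{ for some } r\in\mathcal Q\iff G<\beta'.\tag{6}$$

Suppose that $\beta$ is a phase transition. By Eq. (6), condition (a) gives $\beta\le G$, and condition (b) gives $G<\beta'$ for all $\beta'$ slightly above $\beta$. Hence $G=\beta$.

Conversely, suppose that $G=\beta$. Then Eq. (6) gives (a), and it gives $T(\beta')<0$ for all $\beta'>\beta$. For such $\beta'$ and $\|r\|\le M$, condition (a) and Eq. (2) imply

$$K_{\beta'}(r)=K_\beta(r)-(\beta'-\beta)V_Y(r)\ge-(\beta'-\beta)M^2.$$

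So $-(\beta'-\beta)M^2\le T(\beta')<0$, which proves (b). ∎

The same proof applies if the normalization $\|r\|\le M$ is replaced by $\mathbb E[R^2]\le M^2$ or by $\mathbb E[R^2]=M^2$. It also applies with no normalization, if (b) is read as asking only for negative curvature just above $\beta$.

## C Proof of Theorem 2

*Proof.* For $f\in\mathcal F$, let $\bar f:=\mathbb E[f|Y,Z]$. This function is bounded, has $\mathbb E[\bar f|Z]=0$, and satisfies $\mathbb E[fg]=\mathbb E[\bar fg]$ for every bounded $g(Y,Z)$. The Cauchy–Schwarz inequality, with equality for $g$ proportional to $\bar f$, gives

$$\rho_r^2=\sup_{f\in\mathcal F:\ \mathbb E[f^2]>0}\frac{\mathbb E[\bar f^{\,2}]}{\mathbb E[f^2]}.\tag{7}$$

**(i)** For $r\in\mathcal Q$, the function $f=R-R_Z$ lies in $\mathcal F$, with $\mathbb E[f^2]=V_X(r)$ and $\mathbb E[\bar f^{\,2}]=V_Y(r)$. Every $f\in\mathcal F$ arises in this way: write $f=R+s(Z)$ and condition on $Z$ to get $s(Z)=-R_Z$. Comparing Eq. (7) with Eq. (3) proves the claim.

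**(ii)** Put $u_z(x):=\sqrt{p(x,z)}\,f(x,z)$, so that $(B_z^Tu_z)(y)=\sqrt{p(y,z)}\,\bar f(y,z)$. The quotient in Eq. (7) becomes

$$\frac{\sum_z|B_z^Tu_z|^2}{\sum_z|u_z|^2}.$$

The constraint $f\in\mathcal F$ says that each $u_z$ is orthogonal to $(\sqrt{p(x|z)})_x$. This is a left singular vector of $B_z$ with singular value $1$, paired with $(\sqrt{p(y|z)})_y$. No singular value is larger, because conditioning does not increase second moments. The supremum is therefore $\max_z\sigma_2(B_z)^2$. ∎
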